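# Optical beam shaping and the uncertainty principle: a proof with one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of shaping a ring beam into a prescribed on-axis profile by changing only its phase. Gemmer, Venkataramani, Durfee and Moloney proved that the relative $L^2$ error is at least $1-\sqrt{\beta/\pi}$, where $\beta$ is a dimensionless design parameter. We replace their chain of five estimates by an identity and one application of the Cauchy–Schwarz inequality. For $\beta<\pi$ the shorter argument gives the larger bound $(2-2\sqrt{\beta/\pi})^{1/2}$, which is asymptotically sharp as $\beta\to0$. We also prove that an optimal phase exists without using weak topologies or analyticity. A separate argument shows that the relative error is at least $e^{-\beta/2}$ for every $\beta$.

*Keywords:* Beam shaping; Uncertainty principle; Phase retrieval; Fresnel approximation

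## 1. Introduction

### 1.1. Physical setting and motivation

Laser machining, microscopy and optical trapping often call for light with a prescribed intensity along a segment of the optical axis. One way to produce it is to pass an annular beam through an element that changes its phase and leaves its amplitude alone. Such elements are commonly designed with the Gerchberg–Saxton iteration [1, 2]. When the iteration stalls at a large error, the designer needs to know whether a better phase exists or whether diffraction forbids one. This requires lower bounds that hold for every phase.

Gemmer, Venkataramani, Durfee and Moloney [3] obtained such a bound in terms of the geometry alone. The purpose of this paper is to give a simpler proof of it.

### 1.2. Mathematical formulation

Consider a ring beam of wavenumber $k$, radius $r_0$, width $W_0<2r_0$, amplitude $E_0f(\rho)$ and phase $\phi(\rho)$. In the Fresnel approximation its on-axis field is

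$$
E(0,z)=-\frac{ik}{z}\int_0^\infty E_0f(\rho)\,e^{i\phi(\rho)}e^{ik\rho^2/2z}\,\rho\,d\rho .
$$

Set $s=\rho^2$, $\Omega=k/2z$, $g(s)=E_0f(\sqrt s)$ and $\varphi(s)=\phi(\sqrt s)$. Then $E(0,z)=-i\Omega\,h(\Omega)$, where

$$
h=\mathcal F[ge^{i\varphi}],\qquad \mathcal F[u](\Omega)=\int_{\mathbb R}u(s)e^{i\Omega s}\,ds .
$$

The target occupies an axial segment with center $z_d$ and length $W_T<2z_d$. Let $G(\Omega)$ denote the desired value of $|h(\Omega)|$. The profiles $g$ and $G$ vanish outside the respective intervals

$$
S_g=\Big[\big(r_0-\tfrac{W_0}2\big)^2,\big(r_0+\tfrac{W_0}2\big)^2\Big],\qquad
S_G=\Big[\frac{k}{2z_d+W_T},\frac{k}{2z_d-W_T}\Big].
$$

These have lengths $a=2r_0W_0$ and $b=2kW_T/(4z_d^2-W_T^2)$. The rectangle $R=S_g\times S_G$ therefore has area

$$
|R|=ab=2\beta,\qquad \beta=\frac{2kr_0W_0W_T}{4z_d^2-W_T^2}. \tag{1.1}
$$

The design problem is to minimize

$$
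I[\varphi]=\big\|\,G-|\mathcal F[ge^{i\varphi}]|\,\big\|_{L^2(\mathbb R)} \tag{1.2}
$$

over the set $\mathcal M$ of real measurable functions.

Throughout, $g$ and $G$ are nonnegative $L^2$ functions that vanish outside $S_g$ and $S_G$ and satisfy the normalization of [3]:

$$
N:=\|G\|_{L^2}=\sqrt{2\pi}\,\|g\|_{L^2}>0. \tag{1.3}
$$

The smoothness assumed in [3] will not be needed. We use the convention $\arg 0=0$.

The main theorem of Gemmer et al. [3, Theorem 2.6] is the inequality

$$
\inf_{\varphi\in\mathcal M}I[\varphi]\ \ge\ N\Big(1-\sqrt{\beta/\pi}\Big). \tag{1.4}
$$

### 1.3. Connection with earlier work

Romero and Dickey [4] recognized that the uncertainty principle limits beam shaping when $\beta$ is small. The proof of the quantitative statement (1.4) in [3] is elementary and makes five estimates:

1. The error outside $S_G$ is discarded.
2. The reverse triangle inequality is applied in $L^2(S_G)$.
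3. The norm $\|h\|_{L^2(S_G)}$ is bounded in terms of $\|h\|_{L^\infty}$.
4. The norm $\|h\|_{L^\infty}$ is bounded by $\|g\|_{L^1}$.
5. The norm $\|g\|_{L^1}$ is bounded in terms of $\|g\|_{L^2}$.

Steps 3–5 follow a pattern surveyed by Wigderson and Wigderson [5]. They can be replaced by the Hilbert–Schmidt estimate of Donoho and Stark [6], but steps 1 and 2 remain. Our proof removes those two steps as well, and it bounds a single number instead of a norm of $h$.

The ingredients are not new. Gemmer et al. expand the square in (1.2) when they prove that a minimizer exists [3, Section 2.2], although they do not use the expansion for (1.4). Our one inequality is the scalar form of the Donoho–Stark estimate. It also follows from the work of Slepian, Landau and Pollak [7, 8] on the angle between time-limited and band-limited functions. The contribution here is the shorter route, which does not rely on any of these results.

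### 1.4. Organization of the paper and summary of results

In section 2 we prove that

$$
I[\varphi]^2\ \ge\ 2N^2\Big(1-\sqrt{\beta/\pi}\Big),
$$

which implies (1.4). The complete proof consists of Lemma 2.1 and Theorem 2.2. We then recover the other two theorems of [3]: the refinement involving $L^1$ norms and the existence of a minimizer.

Section 3 is supplementary. We show there that a lens nearly attains our bound for flat profiles and small $\beta$, and we obtain an explicit positive bound for all $\beta$. Section 4 compares the estimates.

## 2. Results obtained from the overlap integral

For $\varphi\in\mathcal M$ and $h=\mathcal F[ge^{i\varphi}]$, define the *overlap* of the beam with its target by

$$
P[\varphi]=\int_{\mathbb R}G(\Omega)\,|h(\Omega)|\,d\Omega .
$$

### 2.1. A consequence of Plancherel's theorem

A change of phase does not change the norm of $h$, so the error depends on $\varphi$ only through the overlap.

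**Lemma 2.1.** *Let $I$ be defined by (1.2), with $g$ and $G$ satisfying (1.3). Then for every $\varphi\in\mathcal M$,*

$$
I[\varphi]^2=2N^2-2P[\varphi].
$$

*Proof.* Expand the square in (1.2). By Plancherel's theorem, $\|h\|_{L^2}=\sqrt{2\pi}\|g\|_{L^2}=N$. ∎

### 2.2. The uncertainty bound

The overlap is an integral over $R$, and is therefore controlled by the area of $R$.

**Theorem 2.2.** *Let $I$ be defined by (1.2), with $g$ and $G$ vanishing outside $S_g$ and $S_G$ and satisfying (1.3). Then for every $\varphi\in\mathcal M$,*

$$
I[\varphi]^2\ \ge\ 2N^2\Big(1-\sqrt{\beta/\pi}\Big). \tag{2.1}
$$

*In particular, (1.4) holds.*

*Proof.* Let $\Phi(s,\Omega)=\varphi(s)+\Omega s-\arg h(\Omega)$, so that $|h(\Omega)|=\int g(s)e^{i\Phi}\,ds$. The Cauchy–Schwarz inequality on $R$, applied to $g(s)G(\Omega)$ and the unimodular function $e^{i\Phi}$, gives

$$
P[\varphi]=\iint_R g(s)G(\Omega)\,e^{i\Phi}\,ds\,d\Omega\ \le\ \|g\|_{L^2}\|G\|_{L^2}\sqrt{2\beta}=N^2\sqrt{\beta/\pi}. \tag{2.2}
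$$

By Lemma 2.1, this is (2.1).

To deduce (1.4), put $x=1-\sqrt{\beta/\pi}$. If $x\le0$ there is nothing to prove. If $0<x<1$, then $2x\ge x^2$. ∎

Both refinements in [3, Theorem 2.7] come from the same integral. In particular, the second one needs no separate argument with the inverse transform.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, let $\mu=\|g\|_{L^1}\|G\|_{L^1}/N^2$. Then for every $\varphi\in\mathcal M$,*

$$
I[\varphi]^2\ge 2N^2(1-\mu). \tag{2.3}
$$

*Consequently,*

$$
I[\varphi]\ge N\left(1-\sqrt{\frac b{2\pi}}\,\frac{\|g\|_{L^1}}{\|g\|_{L^2}}\right)
\quad\text{and}\quad
I[\varphi]\ge N\left(1-\sqrt{\frac{r_0W_0}{\pi}}\,\frac{\|G\|_{L^1}}{\|G\|_{L^2}}\right).
$$

*Proof.* The integral in (2.2) is at most $\|g\|_{L^1}\|G\|_{L^1}$. This gives (2.3) and, as before, $I[\varphi]\ge N(1-\mu)$. Now use $\|G\|_{L^1}\le\sqrt b\,\|G\|_{L^2}$ for the first bound and $\|g\|_{L^1}\le\sqrt a\,\|g\|_{L^2}$ for the second. ∎

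The first bound appears in [3] in a weaker form, with $\sqrt b$ in place of $\sqrt{b/2\pi}$.

**Remark 2.4.** If only (1.4) is wanted, either of our two tools can be dropped. To avoid Plancherel's theorem, combine (2.2) with

$$
N\,I[\varphi]\ge\int G\,(G-|h|)\,d\Omega=N^2-P[\varphi].
$$

To avoid the Cauchy–Schwarz inequality, scale so that $N=1$ and use the exact identity

$$
I[\varphi]^2=1-\frac\beta\pi+\frac1{2\pi}\iint_R\big|1-2\pi g(s)G(\Omega)e^{i\Phi}\big|^2\,ds\,d\Omega .
$$

It holds because the last term expands to $\beta/\pi-2P[\varphi]+1$. Discarding that term gives $I[\varphi]^2\ge1-\beta/\pi$, which is at least $(1-\sqrt{\beta/\pi})^2$ when $\beta\le\pi$.

### 2.3. The existence of a minimum

For measurable complex functions $\zeta,w$ with $|\zeta|,|w|\le1$, define

$$
B[\zeta,w]=\operatorname{Re}\iint_R g(s)G(\Omega)\,\zeta(s)\overline{w(\Omega)}\,e^{i\Omega s}\,ds\,d\Omega .
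$$

The functional called $I'$ in [3] is $-2B$. When one argument of $B$ is fixed, the other can be optimized pointwise:

1. For fixed $\zeta$, the maximum is $\int G\,|\mathcal F[g\zeta]|\,d\Omega$. It is attained at $w=\exp(i\arg\mathcal F[g\zeta])$.
2. For fixed $w$, the maximum is attained at $\zeta=\exp(i\arg\mathcal F^{-1}[Gw])$.

These are the two halves of a Gerchberg–Saxton step [1, 2]. The following theorem contains [3, Theorem 2.2].

**Theorem 2.5 (Existence of a minimizer).** *Under the hypotheses of Theorem 2.2, there are $\overline\varphi,\overline\Psi\in\mathcal M$ such that $B[e^{i\overline\varphi},e^{i\overline\Psi}]\ge B[\zeta,w]$ whenever $|\zeta|,|w|\le1$. Moreover, $\overline\varphi$ minimizes $I$.*

*Proof.* Let $M=\sup B$, which is at most $\|g\|_{L^1}\|G\|_{L^1}$. By item 1 we can choose $\zeta_n$ with $|\zeta_n|\le1$ so that $h_n=\mathcal F[g\zeta_n]$ satisfies $\int G|h_n|\,d\Omega\to M$.

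We have $|h_n|\le\|g\|_{L^1}$ and $|h_n'|\le\|s\,g(s)\|_{L^1}$. By the Arzelà–Ascoli theorem, we may assume that $h_n$ converges uniformly on $S_G$ to a continuous function $H$.

Put $\overline\Psi=\arg H$ on $S_G$ and $\overline\Psi=0$ elsewhere, and let $\overline\varphi=\arg\mathcal F^{-1}[Ge^{i\overline\Psi}]$. By item 2,

$$
B[e^{i\overline\varphi},e^{i\overline\Psi}]\ \ge\ B[\zeta_n,e^{i\overline\Psi}]
=\operatorname{Re}\int_{S_G}G\,h_n\,e^{-i\overline\Psi}\,d\Omega\ \longrightarrow\ \int_{S_G}G\,|H|\,d\Omega=M .
$$

This proves the first claim. Item 1 now gives $P[\overline\varphi]\ge M\ge P[\varphi]$ for every $\varphi\in\mathcal M$, so the second claim follows from Lemma 2.1. ∎

The proof in [3] takes weak-$*$ limits in both arguments, and then uses the Paley–Wiener theorem to show that the limits have modulus one. Here the sequence $\zeta_n$ need not converge in any sense, and the maximizers have modulus one by construction.

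## 3. Long and short wavelength limits

For a fixed geometry, $\beta$ is proportional to the wavenumber. We now examine small and large $\beta$. Nothing in this section is used in section 2.

### 3.1. Long wavelength limit

Let $s_0$ and $\Omega_0$ be the midpoints of $S_g$ and $S_G$. The phase $\varphi_0(s)=-\Omega_0s$ is quadratic in $\rho$, so it describes an ordinary lens.

**Lemma 3.1.** *If $\beta\le\pi$ and $\mu$ is as in Corollary 2.3, then*

$$
2N^2(1-\mu)\ \le\ \min_{\varphi\in\mathcal M}I[\varphi]^2\ \le\ I[\varphi_0]^2\ \le\ 2N^2\big(1-\mu\cos(\beta/2)\big).
$$

*Proof.* The lower bound is (2.3). On $R$ we have $|(s-s_0)(\Omega-\Omega_0)|\le ab/4=\beta/2$. Hence, for $\Omega\in S_G$,

$$
\big|\mathcal F[ge^{i\varphi_0}](\Omega)\big|=\Big|\int g(s)e^{i(s-s_0)(\Omega-\Omega_0)}\,ds\Big|\ge\|g\|_{L^1}\cos(\beta/2).
$$

Multiply by $G$, integrate, and apply Lemma 2.1. ∎

If $g$ and $G$ are constant on their intervals, then $\mu=\sqrt{\beta/\pi}$. Smooth profiles come arbitrarily close to this value. Thus the right side of (2.1) is the best possible bound up to a term $N^2\,\mathcal O(\beta^{5/2})$ as $\beta\to0$.

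### 3.2. Short wavelength limit

For $\beta\ge\pi$, neither (1.4) nor (2.1) gives any information. It is shown in [3, Corollary 2.4] that the minimum is still positive, but no size is given. We obtain an explicit bound by integrating $|h|^2$ against a function with a spectral gap. This device is classical; see Logan [9].

**Lemma 3.2.** *Let $u\in L^2$ vanish outside $S_g$, and let $h=\mathcal F[u]$. Then*

$$
\int_{S_G}|h|^2\,d\Omega\le\tanh(\beta/2)\int_{\mathbb R}|h|^2\,d\Omega .
$$

*Proof.* After translating and modulating $u$, we may take $S_g=[-a/2,a/2]$ and $S_G=[-\omega,\omega]$, where $a\omega=\beta$. By density and Plancherel's theorem, we may also take $u$ smooth and supported in $S_g$.

Then $h$ is entire, and one integration by parts gives $|h(\xi)|\le Ce^{a|\operatorname{Im}\xi|/2}/(1+|\xi|)$. The entire function $Q(\xi)=h(\xi)\overline{h(\overline\xi)}$ equals $|h|^2$ on $\mathbb R$ and satisfies

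$$
|Q(\xi)|\le C^2e^{a\operatorname{Im}\xi}(1+|\xi|)^{-2}\qquad(\operatorname{Im}\xi\ge0).
$$

On the closed upper half-plane let $q(\xi)=\sqrt{\xi-\omega}\,\sqrt{\xi+\omega}$, where each root has argument in $[0,\pi/2]$. This function is continuous, is holomorphic in the interior, and has $\operatorname{Im}q\ge0$. Furthermore,

$$
2(\operatorname{Im}q)^2=|\xi^2-\omega^2|+\omega^2-\operatorname{Re}(\xi^2)\ \ge\ |\xi|^2-\operatorname{Re}(\xi^2)=2(\operatorname{Im}\xi)^2 .
$$

Therefore $m=e^{iaq}$ satisfies $|m(\xi)|\le e^{-a\operatorname{Im}\xi}$.

Fix $0<t<1$. The function $Qm/(1-tm)$ is $\mathcal O(|\xi|^{-2})$ in the upper half-plane, so its integral over $\mathbb R$ vanishes by Cauchy's theorem. Since $(1+tm)/(1-tm)=1+2tm/(1-tm)$, we obtain

$$
\int_{\mathbb R}|h|^2\,d\Omega=\int_{\mathbb R}|h|^2\operatorname{Re}\frac{1+tm}{1-tm}\,d\Omega
\ \ge\ \frac{1+te^{-\beta}}{1-te^{-\beta}}\int_{S_G}|h|^2\,d\Omega .
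$$

The inequality uses two facts. The real part is positive everywhere because $|tm|<1$, and on $S_G$ the value $m=e^{-a\sqrt{\omega^2-\Omega^2}}$ lies in $[e^{-\beta},1]$. Letting $t\to1$ proves the lemma. ∎

**Theorem 3.3.** *Under the hypotheses of Theorem 2.2, for every $\beta>0$ and every $\varphi\in\mathcal M$,*

$$
I[\varphi]^2\ \ge\ 2N^2\Big(1-\sqrt{\tanh(\beta/2)}\Big)\ \ge\ N^2e^{-\beta}. \tag{3.1}
$$

*Proof.* Let $\tau=\tanh(\beta/2)$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$
P[\varphi]\le N\|h\|_{L^2(S_G)}\le N^2\sqrt\tau .
$$

Now apply Lemma 2.1 and note that $2(1-\sqrt\tau)\ge1-\tau=2/(1+e^\beta)\ge e^{-\beta}$. ∎

**Remark 3.4.** The best constant in Lemma 3.2 is the largest prolate spheroidal eigenvalue $\lambda_0(c)$, with $c=\beta/2$ [7]. The lemma therefore says that $\lambda_0(c)\le\tanh c$. We know of no reference for this explicit form, but claim no priority for it. Other non-asymptotic eigenvalue estimates are given in [10].

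Fuchs [11] proved that $1-\lambda_0(c)\sim4\sqrt{\pi c}\,e^{-2c}$ as $c\to\infty$. For an extremal $u$, take $g=|u|$, $\varphi=\arg u$, and $G=\lambda_0^{-1/2}|\mathcal F[u]|$ on $S_G$. Then $I[\varphi]^2=2N^2(1-\sqrt{\lambda_0})$, so the exponential rate in (3.1) cannot be improved.

## 4. Summary and discussion

The squared shaping error is $2N^2$ minus twice an integral over a rectangle of area $2\beta$. One application of the Cauchy–Schwarz inequality to that integral proves the main theorem of [3]. The conclusion is also stronger, because light that misses the target interval is still counted as error. The table gives the resulting lower bounds for $\min I/N$, rounded down.

| $\beta$ | Bound (1.4) | Theorem 2.2 | First bound in (3.1) |
|---|---|---|---|
| 0.4 | 0.64 | 1.13 | 1.05 |
| 1 | 0.43 | 0.93 | 0.80 |
| 2 | 0.20 | 0.63 | 0.50 |
| 3 | 0.02 | 0.21 | 0.31 |
| 5 | none | none | 0.11 |

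Three regimes can be distinguished.

1. For $\beta\ll\pi$ the relative error approaches $\sqrt2$, and by Lemma 3.1 no phase does appreciably better than a lens. This agrees with the numerical observations in [3, Section 4.1].
2. For $\beta\sim\pi$ the error remains substantial. The value $\pi$ marks only the point at which (2.2) stops being informative.
3. For $\beta\gg\pi$ the widths of the supports alone force only an exponentially small error. A bound with a slower rate of decay must use the shapes of $g$ and $G$.

## References

[1] R. W. Gerchberg, W. O. Saxton, A practical algorithm for the determination of phase from image and diffraction plane pictures, Optik 35 (1972) 237–246.

[2] J. R. Fienup, Phase retrieval algorithms: a comparison, Appl. Opt. 21 (1982) 2758–2769.

[3] J. A. Gemmer, S. C. Venkataramani, C. G. Durfee, J. V. Moloney, Optical beam shaping and diffraction free waves: a variational approach, Physica D 283 (2014) 15–28. Statement numbers refer to arXiv:1307.6289.

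[4] L. A. Romero, F. M. Dickey, Lossless laser beam shaping, J. Opt. Soc. Am. A 13 (1996) 751–760.

[5] A. Wigderson, Y. Wigderson, The uncertainty principle: variations on a theme, Bull. Amer. Math. Soc. 58 (2021) 225–261.

[6] D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906–931.

[7] D. Slepian, H. O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty I, Bell Syst. Tech. J. 40 (1961) 43–63.

[8] H. J. Landau, H. O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty II, Bell Syst. Tech. J. 40 (1961) 65–84.

[9] B. F. Logan, Properties of high-pass signals, Ph.D. thesis, Columbia University, 1965.

[10] A. Bonami, P. Jaming, A. Karoui, Non-asymptotic behavior of the spectrum of the sinc-kernel operator and related applications, J. Math. Phys. 62 (2021) 033511.

[11] W. H. J. Fuchs, On the eigenvalues of an integral equation arising in the theory of band-limited signals, J. Math. Anal. Appl. 9 (1964) 317–330.
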